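\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sub}{\subseteq}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\share}[2]{\langle #1\rangle_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Electing a constrained committee without scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
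We consider the election of $k$ candidates under interval and dominance constraints on $p$ possibly overlapping labels, when committees can be compared but not scored. The ranking of the candidates is given, and the order on committees is only assumed to satisfy fixed-cardinality responsiveness; it may have ties. The problem was known to be fixed-parameter tractable in $p$ when the order comes from scores. What does it cost to do without them? We give a dynamic program that finds the best valid committee with $2^{O(p^2)}k$ comparisons, in time $2^{O(p^2)}$ times a polynomial. The quadratic exponent is optimal among dynamic programs, defined as fixed circuits of unions and maxima. An arbitrary algorithm needs $p^{\Omega(p)}$ comparisons in the worst case, even with $O(p^2)$ candidates, whereas for scores polynomially many are known to suffice. For every fixed $p\geq 2$, the number of comparisons needed is $\Theta(\log k)$.
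\end{abstract}

\section{Introduction}

A voting rule that can say which of two candidates is better need not be able to say by how much. The single transferable vote produces an order of elimination, and a prize jury produces a ranked list, but neither attaches a number to anybody. As long as the task is to seat the best $k$ candidates, the numbers are not missed.

They are missed once the committee has to satisfy constraints. Suppose that a panel must have as many members from the government as from the opposition, between three and five lawyers, and no fewer women than men. Seating one more lawyer may now force several other seats to change hands, and we have to decide whether the whole exchange is worthwhile. With scores we would add them up and hand the problem to an integer programming solver. Without them, the most we can do is put two slates side by side and ask which is better.

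\citet{Ianovski2019} proposed a model for this situation. Candidates carry labels, the constraints bound or compare the numbers of seats that the labels receive, and an oracle compares committees. The oracle obeys a single axiom, fixed-cardinality responsiveness: if one set is at least as good as another of the same size, it remains so when the same candidates join both. He gave two algorithms. The first needs only the oracle, but requires disjoint labels and a tree-like dominance relation. The second allows any labels and any constraints, and is fixed-parameter tractable in the number of labels, but it requires scores. Thus the panel above, with its handful of overlapping labels, is covered if it is elected by the Borda count and not if it is elected by the single transferable vote.

In this paper we ask whether the scores are really needed, and how many comparisons it takes to replace them.

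\subsection{Related work}

Committee elections with interval constraints were studied by \citet{Bredereck2018} and \citet{Celis2018}, for numerical objectives. The fixed-parameter algorithm of \citet{Ianovski2019}, like that of \citeauthor{Bredereck2018}, uses an integer variable for each combination of labels. With $p$ labels, the resulting time bound is doubly exponential in $p$.

Better bounds can be read off the literature on integer programs with few constraints. For scores and interval constraints, the proximity theorem of \citet{Eisenbrand2020} gives time $2^{O(p^2\log p)}$ times a polynomial. \citet{Rohwedder2025} decide the feasibility of a binary program with $p$ rows of zeros and ones, and $q$ distinct columns, in time $q^{O(p)}$ plus a linear term. This is $2^{O(p^2)}$ at worst, and they leave open whether the quadratic exponent is necessary. Under the exponential time hypothesis, \citet{Knop2020} rule out an exponent of $o(p\log p)$ for integer programs with such rows. For variables without upper bounds, \citet{Jansen2023} split a solution recursively into two halves with nearly equal right-hand sides; our first algorithm borrows this idea. \citet{Hochbaum1990} optimise separable concave functions with a number of evaluations logarithmic in the range of the variables, when the dimension and the subdeterminants are fixed. Where these works optimise, the objective is a sum of numbers.

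\citet{CohenAddad2025} study optimisation when the weights exist but are hidden behind a comparison oracle. They show that $O(m^2\log^2m)$ comparisons find the best member of any family of subsets of an $m$-element set, computation being free. Following \citet{Kane2017}, they repeatedly use a few comparisons to discard a constant fraction of the remaining solutions, and our second algorithm has this outline too. Their inferences, however, add up linear inequalities, which responsiveness does not permit. The axiom is a weak relative of de Finetti's axiom for comparative probability, and even that does not guarantee the existence of weights \citep{Kraft1959}.

\subsection{Our contribution}

We show that the constrained winner election problem is fixed-parameter tractable in the number of labels for every responsive order. Given the ranking of the candidates, our algorithm makes $q^{O(p)}k$ comparisons, where $q\leq 2^p$ is the number of combinations of labels that occur (Theorem~\ref{thm:fpt}). Its dependence on the labels thus has the same form as the bound of \citet{Rohwedder2025} for mere feasibility, and it improves on the optimisation bounds above even when scores are available. If $p$ is fixed, a second algorithm needs only $O(\log k)$ comparisons, which is optimal for $p\geq2$ (Theorem~\ref{thm:log} and Proposition~\ref{prop:log}); the hidden constant is very large.

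We then prove two unconditional lower bounds. Every algorithm, even a randomised one, needs $p^{\Omega(p)}$ comparisons in the worst case on instances with $O(p^2)$ candidates (Theorem~\ref{thm:oracle}). The bound $q^{O(p)}$ is therefore tight when $q$ is of order $p^2$, and responsive orders are exponentially harder to query than scores. For unrestricted $q$, every dynamic program of the kind in Definition~\ref{def:dp} needs size $2^{\Omega(p^2)}$ in the worst case (Theorem~\ref{thm:dp}). We do not close the gap between $p\log p$ and $p^2$ in the exponent for arbitrary algorithms.

\section{Preliminaries}

\subsection{Valid committees}

We have a set $C$ of $m$ \emph{candidates}, a committee size $k\geq1$, and \emph{labels} $\lambda_1,\dots,\lambda_p\sub C$, which may overlap. There are two kinds of constraints on a committee $X$:
\begin{itemize}
\item $\Interval(a,b,\lambda_i)$ requires $a\leq|X\cap\lambda_i|\leq b$.
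\item $\Dominance(\lambda_i,\lambda_j)$ requires $|X\cap\lambda_i|\geq|X\cap\lambda_j|$.
\end{itemize}
A committee is \emph{valid} if it has size $k$ and meets all the constraints. It is convenient to put $\lambda_0=C$ and treat the size as the constraint $\Interval(k,k,\lambda_0)$. The \emph{count vector} of a set $X\sub C$ is
$$c(X)=(|X\cap\lambda_0|,\dots,|X\cap\lambda_p|).$$
The interval constraints then amount to $\ell\leq c(X)\leq u$ for two integer vectors with $\ell_0=u_0=k$.

A \emph{region} is a maximal nonempty set of candidates who all carry exactly the same labels. We denote the regions by $D_1,\dots,D_q$, and the number of regions inside $\lambda_i$ by $q_i$. Thus $q_0=q\leq2^p$.

\subsection{Comparing committees}

\begin{definition}
A weak order $\succeq$ on $2^C$ satisfies \emph{fixed-cardinality responsiveness}, or is \emph{responsive} for short, if $X\succeq Y$ implies $X\cup Z\succeq Y\cup Z$ whenever $|X|=|Y|$ and $Z$ is disjoint from $X\cup Y$.
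\end{definition}

\begin{example}
Assigning a score to each candidate, and comparing sets by total score, gives a responsive order. So do leximax and leximin. So does comparing sets by their worst member, or by a total of nonnegative scores that is capped at some level of satisfaction.

In the last two cases a strict preference can turn into a tie: if $a$ is better than $b$ and $b$ is better than $d$, then $\set{a,d}$ and $\set{b,d}$ have the same worst member. A tie between two committees therefore tells us nothing about the candidates on which they differ. The usual exchange arguments of integer programming cancel the common part of two solutions, and here we are not allowed to.
\end{example}

\begin{definition}[\citealp{Ianovski2019}]
In the \emph{constrained winner election} problem we are given $C$, $k$, the labels, the constraints, and an oracle for a responsive order $\succeq$. A \emph{comparison} asks the oracle whether $X\succeq Y$, for sets of our choice. We must output a valid committee that is at least as good as every valid committee, or report that there is no valid committee.
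\end{definition}

We assume that we are also given a \emph{ranking} of the candidates: a linear order in which $a$ is above $b$ only if $\set{a}\succeq\set{b}$. This is what a best-$k$ rule provides. If it is missing, it costs $O(m\log m)$ further comparisons.

\begin{lemma}\label{lem:basic}
Let $\succeq$ be responsive.
\begin{enumerate}
\item If $A\succeq A'$ and $B\succeq B'$, where $|A|=|A'|$, $|B|=|B'|$, and $A\cup A'$ is disjoint from $B\cup B'$, then $A\cup B\succeq A'\cup B'$.
\item Suppose that within every region $X$ and $Y$ have equally many members, and the $j$th best member of $X$ is ranked no lower than the $j$th best member of $Y$, for all $j$. Then $X\succeq Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, $A\cup B\succeq A'\cup B\succeq A'\cup B'$. For the second, go through the members of $Y$ in each region from best to worst, replacing each with the corresponding member of $X$. Each step either does nothing or replaces a member with a higher ranked non-member, so the set never gets worse.
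\end{proof}

Call a set \emph{tidy} if it consists of an initial segment of the ranking in every region. Validity depends only on the number of members from each region, so by Lemma~\ref{lem:basic}, if there is a valid committee then some optimal one is tidy. From now on our algorithms discard all but the best $k$ candidates of every region.

\section{Dealing the candidates and fixed-parameter tractability}

The obvious dynamic program goes through the candidates one at a time and remembers the best set for every count vector. It needs about $k^p$ entries, which is too many.

Suppose instead that we deal each region into two piles, like a deck of cards, from the best candidate down. We do not know the optimal tidy committee, but we do know that it takes almost equally many members of each region from the two piles. It therefore nearly satisfies, on each pile, a halved copy of the constraints. We will repeat the dealing, and remember only the amount by which the halved constraints are missed.

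\begin{theorem}\label{thm:fpt}
Let $N=\prod_{i=0}^p(2q_i+1)$. For every responsive order, the constrained winner election problem can be solved deterministically with $O(kN^2)$ comparisons, in time $N^2$ times a polynomial in the size of the input.
\end{theorem}

\begin{proof}
For a power of two $s$, an integer $0\leq r<s$, and an integer $x$, write
$$\share{x}{s,r}=\left\lfloor\frac{x+r}{s}\right\rfloor,$$
and apply this to vectors coordinatewise. This function is nondecreasing in $x$, it differs from $x/s$ by less than one, and it satisfies Hermite's identity
\begin{equation}\label{eq:hermite}
\share{x}{s,r}=\share{x}{2s,r}+\share{x}{2s,r+s}.
\end{equation}

Number the candidates of each region $1,2,\dots$ from best to worst. The \emph{pile} $C_{s,r}$ consists of all candidates whose number $t$ satisfies $t+r\equiv0\pmod s$. Then $C_{1,0}=C$, and $C_{s,r}$ is the disjoint union of its two \emph{children} $C_{2s,r}$ and $C_{2s,r+s}$. Of the best $x$ candidates in a region, exactly $\share{x}{s,r}$ lie in $C_{s,r}$. We stop dealing at the first power of two $s\geq k$. This gives a binary tree with fewer than $4k$ piles, in which every leaf has at most one candidate from each region.

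We deal out the constraints in the same way. Let $P_{s,r}$ be the set of $y\in\ZZ^{p+1}$ with
$$\share{\ell}{s,r}\leq y\leq\share{u}{s,r},\qquad y_i\geq y_j\ \text{ for every constraint }\Dominance(\lambda_i,\lambda_j).$$
A committee $X$ is valid exactly when $c(X)\in P_{1,0}$. By monotonicity and by \eqref{eq:hermite}, respectively,
\begin{gather}
y\in P_{1,0}\ \text{ implies }\ \share{y}{s,r}\in P_{s,r},\label{eq:down}\\
P_{2s,r}+P_{2s,r+s}\sub P_{s,r}.\label{eq:up}
\end{gather}

An \emph{error} is a vector $e\in\ZZ^{p+1}$ with $|e_i|\leq q_i$ for all $i$, so there are $N$ errors. For every pile and every error we compute an entry $T_{s,r}[e]$. It is either $\mathtt{null}$ or a set $S$ with
\begin{equation}\label{eq:inv}
S\sub C_{s,r},\qquad c(S)-e\in P_{s,r}.
\end{equation}
Since $\ell_0=u_0=k$, all sets that satisfy \eqref{eq:inv} have the same size. Below, $\max$ picks a best set with respect to $\succeq$ and ignores $\mathtt{null}$, and a union involving $\mathtt{null}$ is $\mathtt{null}$.

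At a leaf with candidates $d_1,\dots,d_h$, we first find a best subset for each count vector $y$, where $0\leq y_i\leq q_i$. Let $B_0[0]=\emptyset$, let all other entries of $B_0$, and all entries out of range, be $\mathtt{null}$, and put
$$B_j[y]=\max\big(B_{j-1}[y],\ B_{j-1}[y-c(\set{d_j})]\cup\set{d_j}\big).$$
By induction and responsiveness, $B_j[y]$ is a best subset of $\set{d_1,\dots,d_j}$ with count vector $y$. Then
$$T_{s,r}[e]=\max\set{B_h[y]:y-e\in P_{s,r}}$$
is a best set satisfying \eqref{eq:inv}. At any other pile we put
$$T_{s,r}[e]=\max\set{T_{2s,r}[e']\cup T_{2s,r+s}[e'']:e',e''\text{ errors with }e'+e''=e},$$
and \eqref{eq:inv} is preserved because of \eqref{eq:up}. The output is $T_{1,0}[0]$.

A leaf takes at most $qN+N^2$ comparisons and any other pile at most $N^2$. As $q\leq N$, the total is $O(kN^2)$, and the bound on the time follows in the same way.

It remains to show that the output is optimal. By \eqref{eq:inv} it is valid unless it is $\mathtt{null}$. Suppose that a valid committee exists, and let $X$ be an optimal tidy one, with $x_t$ members from $D_t$. Define
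$$e^{s,r}=c(X\cap C_{s,r})-\share{c(X)}{s,r}.$$
Since $X$ is tidy, the $i$th coordinate of this vector is
$$\sum_{D_t\sub\lambda_i}\share{x_t}{s,r}-\Big\langle\sum_{D_t\sub\lambda_i}x_t\Big\rangle_{s,r}.$$
It would vanish without the rounding, and there are $q_i+1$ roundings, each by less than one. So $e^{s,r}$ is an error. Moreover $e^{1,0}=0$, and $e^{s,r}=e^{2s,r}+e^{2s,r+s}$ by \eqref{eq:hermite}.

We claim that $T_{s,r}[e^{s,r}]$ is not $\mathtt{null}$ and is at least as good as $X\cap C_{s,r}$. By \eqref{eq:down}, the set $X\cap C_{s,r}$ satisfies \eqref{eq:inv} with $e=e^{s,r}$. This proves the claim at a leaf, and shows at every pile that the two sets in the claim have the same size. At any other pile, one of the sets in the maximum is
$$T_{2s,r}[e^{2s,r}]\cup T_{2s,r+s}[e^{2s,r+s}].$$
The children are disjoint, so by induction and Lemma~\ref{lem:basic} this set is at least as good as $X\cap C_{s,r}$. At the root, the claim says that $T_{1,0}[0]\succeq X$.
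\end{proof}

The dominance constraints do not appear in the bound, although there may be about $p^2$ of them. This is because one monotone rounding of the count vector preserves all of them at once.

\begin{corollary}\label{cor:fpt}
The constrained winner election problem is fixed-parameter tractable in the number of labels, for every responsive order. The factor $N^2$ in Theorem~\ref{thm:fpt} is $2^{2p^2+O(p)}$ in general, $p^{O(\Delta p)}$ if no candidate has more than $\Delta$ labels, and $O(9^pp^2)$ if the labels are disjoint.
\end{corollary}
\begin{proof}
In general $q_0\leq2^p$ and $q_i\leq2^{p-1}$ for $i\geq1$. In the second case $q\leq(p+1)^\Delta$. In the third, $q_0\leq p+1$ and $q_i\leq1$ for $i\geq1$.
\end{proof}

\section{Fixed number of labels and binary search}

If the oracle is a jury, then comparisons cost far more than computation, and a number linear in $k$ may be too many. We cannot hope for fewer than a binary search would need.

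\begin{proposition}\label{prop:log}
With two disjoint labels and even $k$, a deterministic algorithm needs at least $\log_2(k/2+1)$ comparisons in the worst case, even if the order comes from scores.
\end{proposition}
\begin{proof}
Take two labels of $k/2$ candidates, each dominating the other, and $k$ unlabelled candidates. Rank the first label at the top and the second at the bottom. For $0\leq j\leq k/2$, give score $10$ to the first label, $0$ to the unlabelled candidates, $-9$ to the best $j$ of the second label, and $-11$ to the rest. The ranking does not depend on $j$, and every optimal committee has exactly $j$ members from each label. So $k/2+1$ different outputs are needed, and each comparison has two outcomes.
\end{proof}

It turns out that this is the right order of growth for any fixed number of labels.

\begin{theorem}\label{thm:log}
For every fixed $p$ there is a deterministic polynomial-time algorithm that solves the constrained winner election problem, for every responsive order and $k\geq2$, with $O(\log k)$ comparisons.
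\end{theorem}

The difficulty is that the order may be flat on large sets of committees, so that comparing a committee with its neighbours gives no direction. We will compare only the candidates being exchanged. An exchange that looks favourable may still lead to a tie, so we discard a committee only when we hold a specific valid committee that is at least as good. The proof has two steps. First we show how a bounded number of comparisons can find the best committee in a whole box, and then that some such box holds a constant fraction of the committees still in contention.

Call $x\in\ZZ^q$ \emph{admissible} if $0\leq x_t\leq|D_t|$ for all $t$, and let $X(x)$ be the tidy set with $x_t$ members from $D_t$. Let $V$ be the set of admissible $x$ for which $X(x)$ is valid. We have $|V|\leq(k+1)^q$, and we are looking for a best point of $V$.

Consider the following linear forms on $\RR^q$: the coordinates $x_t$, the label totals $\sum_{D_t\sub\lambda_i}x_t$, and the differences of two label totals. Prescribing a weak sign for each form cuts a rational polyhedral cone out of the hyperplane $\sum_tx_t=0$. Fix a finite set of integer generators for each of these cones. A \emph{frame} is a linearly independent set of generators of one cone. By Carath\'eodory's theorem, every vector of the hyperplane is a nonnegative combination of some frame.

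For a frame $H$, write $x\leq_Hy$ if $y-x$ is a nonnegative \emph{integer} combination of $H$. This is a partial order, and each of our forms is monotone along it. Hence if $x,z\in V$, the whole \emph{box}
$$[x,z]_H=\set{y:x\leq_Hy\leq_Hz}$$
lies in $V$. There are finitely many frames, so there is a positive integer $M$ such that any two points of $V$ that are congruent modulo $M$ are comparable under some $\leq_H$. The frames and $M$ depend only on which combinations of labels occur, so their number and size are bounded in terms of $p$.

For $x\in V$ and a generator $g$ with $x+g$ admissible, put
$$\In(x,g)=X(x+g)\setminus X(x),\qquad\Out(x,g)=X(x)\setminus X(x+g).$$
These sets have the same size. We say that $g$ is \emph{good} at $x$ if $x+g$ is admissible and $\In(x,g)\succeq\Out(x,g)$, and \emph{bad} at $x$ otherwise. One comparison determines this \emph{status}. By responsiveness, if $g$ is good at $x$ then $X(x+g)\succeq X(x)$. If $g$ is bad at $x$ and $x+g$ is admissible, then $X(x)\succeq X(x+g)$.

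\begin{lemma}\label{lem:box}
Let $H$ be a frame, and let $x\leq_Hz$ be points of $V$, with $z-x=\sum_{g\in H}a_gg$.
\begin{enumerate}
\item If $g\in H$ is good at $z$, then it is good at $x$.
\item If every $g\in H$ has the same status at $x$ as at $z$, then a best point of $[x,z]_H$ is
$$x^*=x+\sum_{g\text{ good at }x}a_gg.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, $x+g$ lies coordinatewise between $x$ and $z+g$, so it is admissible. In a region with $g_t>0$ we have $x_t\leq z_t$, so the candidates who come in at $x$ are ranked no lower than those who come in at $z$. In a region with $g_t<0$ we have $x_t\geq z_t$, so those who go out at $z$ are ranked no lower than those who go out at $x$. By Lemma~\ref{lem:basic},
$$\In(x,g)\succeq\In(z,g)\succeq\Out(z,g)\succeq\Out(x,g).$$

For the second part, the first shows that each $g\in H$ has the same status throughout the box. As $H$ is linearly independent, a point of the box has the form $x+\sum_g b_gg$ with integers $0\leq b_g\leq a_g$. One unit at a time, raise $b_g$ to $a_g$ if $g$ is good, and lower it to zero if $g$ is bad. We stay in the box, never make the committee worse, and end at $x^*$.
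\end{proof}

\begin{lemma}\label{lem:chain}
There are $R$ and $\delta>0$, depending only on $p$, such that for every $S\sub V$ with $|S|\geq R$ there are a frame $H$ and points $x^0\leq_Hx^1\leq_H\dots\leq_Hx^{q+1}$ of $S$ for which each box $[x^{j-1},x^j]_H$ contains at least $\delta|S|$ points of $S$.
\end{lemma}
\begin{proof}
Let $f$ be the number of frames, $t=2q+3$, and $R=M^q(t-1)^f+1$. We first show, in the manner of \citet{Erdos1935}, that any $R$ points of $V$ include $t$ that form a chain under some $\leq_H$. More than $(t-1)^f$ of the points are congruent modulo $M$. For each of these and each frame $H$, record the number of points in the longest $\leq_H$-chain among them that ends there. Any two of the points are comparable under some frame, so they have different records. Hence some recorded number is at least $t$.

By double counting, at least $\binom{|S|}{t}/\binom{R}{t}\geq(|S|/R)^t$ of the $t$-element subsets of $S$ are chains. With $\delta=R^{-t}/f$, at least $\delta|S|^t$ of them are chains for the same frame $H$. By averaging, we can fix the $q+2$ points in the odd positions so that the $q+1$ even positions can be filled in at least $\delta|S|^{q+1}$ ways. No position has more than $|S|$ options, so each has at least $\delta|S|$. Finally, take the largest $R$ and the smallest $\delta$ over the finitely many possible systems of regions on $p$ labels.
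\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
If $V$ is empty, we report that there is no valid committee. Otherwise we maintain an incumbent in $V$ and a set $S\sub V$, such that the incumbent is at least as good as every point of $V\setminus S$. Initially $S=V$.

While $|S|\geq R$, find $H$ and $x^0,\dots,x^{q+1}$ as in Lemma~\ref{lem:chain} by exhaustive search, which needs no comparisons. Determine the status of every $g\in H$ at every $x^j$, using at most $q(q+2)$ comparisons. By the first part of Lemma~\ref{lem:box}, each of the at most $q$ vectors of $H$ changes status at most once along the chain. There are $q+1$ consecutive pairs, so for some $j$ all statuses agree at $x^{j-1}$ and $x^j$. The second part gives a best point of $[x^{j-1},x^j]_H$. Make it the incumbent if it is better than the current one, and remove the box from $S$.

Each round removes at least a $\delta$ fraction of $S$, so there are $O(\delta^{-1}q\log k)$ rounds. At the end, compare the fewer than $R$ remaining points with the incumbent. For fixed $p$ the set $V$ has polynomial size and the searches are over tuples of bounded length, so the time is polynomial.
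\end{proof}

\section{Growing number of labels and lower bounds}

Both of our algorithms make a number of comparisons that is at least exponential in the number of labels. For the running time this is to be expected, since the problem is NP-hard. For the number of comparisons it is not: under hidden scores, $O(m^2\log^2m)$ suffice whatever the constraints \citep[Theorem~1.1]{CohenAddad2025}. Here the lack of scores has a real price.

\begin{theorem}\label{thm:oracle}
For every large $p$ there is an instance with $p$ labels, at most $p^2$ candidates, interval constraints only, and a given ranking, with the following property. Any algorithm that makes at most $Q$ comparisons, and finds an optimal committee with probability at least $2/3$ for every responsive order consistent with the ranking, has $Q\geq p^{p/10}\,2^{-O(p)}$.
\end{theorem}
\begin{proof}
We first build constraints with many valid committees that are far from all other valid committees, and then hide the winner among them.

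Let $r$ be the largest even number with $5r/2\leq p$. Take $r$ disjoint \emph{groups} of $r$ candidates, and make each group a label. Add $n=3r/2$ labels $\mu_1,\dots,\mu_n$, putting each candidate in each of them independently with probability $1/2$. Any remaining labels are empty. A \emph{word} is a set with one member from each group, so there are $r^r$ words. A word $X$ is \emph{isolated} if every other word with the same count vector differs from it in more than $r/2$ groups.

Two words that differ in $d$ groups have the same number of members in $\mu_i$ with probability $\binom{2d}{d}4^{-d}\leq(3d+1)^{-1/2}$, independently for each $i$. So a given word fails to be isolated with probability at most
$$\sum_{d=1}^{r/2}\binom{r}{d}r^d(3d+1)^{-3r/4}.$$
A term with $d\leq r^{0.9}$ is at most $r^{2d}4^{-3r/4}=2^{-3r/2+o(r)}$. Any other term is at most $2^rr^{r/2}r^{-0.675r}$. Hence the sum tends to zero.

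Call a word $X$ \emph{central} if $\sum_i(|X\cap\mu_i|-r/2)^2\leq nr/2$. This sum has expectation $nr/4$, so a given word is central with probability at least $1/2$. For large $r$ we can therefore fix the labels so that at least $r^r/3$ words are both isolated and central. A central word has $\sum_i\big||X\cap\mu_i|-r/2\big|\leq n\sqrt r$, so the number of count vectors of central words is at most
$$2^n\binom{n+\lfloor n\sqrt r\rfloor}{n}\leq\big(2\mathrm{e}(1+\sqrt r)\big)^n=r^{3r/4}2^{O(r)}.$$
Thus there is a family $\CF$ of isolated words with a common count vector $y$ and
$$|\CF|\geq r^{r/4}2^{-O(r)}=p^{p/10}2^{-O(p)}.$$
Let $k=r$, and let the interval constraints say that the count vector is $y$.

Let $\succeq_0$ compare sets by their count vectors, lexicographically. For $X\in\CF$, let $\succeq_X$ do the same, except that among sets with equal count vectors it prefers those contained in $X$ to those that are not. This order is responsive. Indeed, adding a disjoint set $Z$ to two sets does not change the difference of their count vectors, and $S\cup Z\sub X$ holds exactly when both $S\sub X$ and $Z\sub X$. Under $\succeq_X$ the only optimal valid committee is $X$.

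Suppose that the comparison of $S$ with $T$ is answered differently by $\succeq_X$ and $\succeq_0$. Then $c(S)=c(T)$, and one of the sets, say $T$, is contained in $X$ while the other is not. Since the groups are labels, $S$ has one member in each group that meets $T$ and none elsewhere. So $(X\setminus T)\cup S$ is a word other than $X$, with count vector $y$, that differs from $X$ in at most $|T|$ groups. As $X$ is isolated, $|T|>r/2$. Two members of $\CF$ agree in fewer than $r/2$ groups, so $X$ is the only one that contains $T$.

It follows that all the orders $\succeq_X$ agree on singletons, so one ranking is consistent with all of them. It also follows that each comparison distinguishes $\succeq_0$ from $\succeq_X$ for at most two choices of $X$, one for each of the sets compared. Fix the random choices of the algorithm and run it against $\succeq_0$, for at most $Q$ comparisons. For all but $2Q$ members $X$ of $\CF$ the run against $\succeq_X$ is identical, and its output can be right for only one of these. Averaging over $X$ and the random choices gives $2Q+1\geq\frac23|\CF|$.
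\end{proof}

In this instance $q\leq p^2$, so Theorem~\ref{thm:fpt} uses $p^{O(p)}$ comparisons and is optimal up to the constant in the exponent. When all $2^p$ regions occur, we can match the upper bound within the class of algorithms to which ours belongs.

\begin{definition}\label{def:dp}
A \emph{dynamic program} for an instance and a ranking is a circuit whose inputs are the empty set and the singletons, and whose gates each take two sets and return either their union or the better of the two. Every node $v$ has a family $\CF_v$ of sets it might return: an input has just its own set, a maximum gate has the sets of both its predecessors, and a union gate has all unions of one set from each predecessor. We require that:
\begin{enumerate}
\item all these unions are disjoint unions;
\item the family of the output gate contains only valid committees;
\item the output is optimal for every responsive order consistent with the ranking.
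\end{enumerate}
The \emph{size} of the program is the number of gates.
\end{definition}

When a valid committee exists, the algorithm of Theorem~\ref{thm:fpt} is such a program, of size $2^{2p^2+O(p)}k$, because the oracle has no influence on which entries are $\mathtt{null}$. To bound the size from below we use the rectangle method for monotone circuits \citep[see][]{Jerrum1982,Jukna2015}, together with an anti-concentration estimate. The estimate is an instance of the method of \citet{Halasz1977}, in the form given by \citet{Ferber2022}, and we include the short proof.

\begin{lemma}\label{lem:spread}
Let $U\sub\set{0,1}^p$ have at least $2^p/9$ elements. Then at most $2^{|U|-p^2/2+O(p\log p)}$ subsets of $U$ have any given sum.
\end{lemma}
\begin{proof}
We may assume that $p$ is large. A subspace of dimension $j$ contains at most $2^j$ points of the cube, so any $2^p/18$ points include $d=p-4$ that are linearly independent. We can therefore greedily extract from $U$ disjoint linearly independent sets $B_1,\dots,B_t$ of size $d$, where $t=2\lfloor2^p/(36p)\rfloor$. By Fourier inversion and H\"older's inequality, a uniformly random subset of $U$ has a given sum with probability at most
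$$\int_{[0,1]^p}\prod_{a\in U}|\cos(\pi a\cdot\theta)|\,d\theta
\leq\prod_{j=1}^t\Big(\int_{[0,1]^p}\prod_{a\in B_j}|\cos(\pi a\cdot\theta)|^t\,d\theta\Big)^{1/t}.$$
For linearly independent integer vectors $a$ and uniformly random $\theta$, the values $a\cdot\theta$ are independent and uniform modulo one. So each integral on the right equals $\big(\binom{t}{t/2}2^{-t}\big)^d$, which is at most $t^{-d/2}=2^{-p^2/2+O(p\log p)}$.
\end{proof}

\begin{theorem}\label{thm:dp}
For every large $p$ there is an instance with $p$ labels, $2^p$ candidates, interval constraints only, and a given ranking, for which every dynamic program has size at least $2^{p^2/2-O(p\log p)}$.
\end{theorem}
\begin{proof}
Let $C=\set{0,1}^p$, so that $m=2^p$, and let $\lambda_i=\set{a:a_i=1}$. For a uniformly random subset of $C$, each of the $p+1$ counts has variance at most $m/4$. By Chebyshev's inequality, with probability at least $1/2$ all of them are within $\sqrt{(p+1)m/2}$ of their means. Hence some count vector $y$ in this range is shared by a family $\CF$ of
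$$|\CF|\geq2^{m-p^2/2-O(p\log p)}$$
subsets. Let $k=y_0$, which is at least $m/3$, and use interval constraints to make $\CF$ the family of valid committees.

Rank the candidates by the score $b(a)=\sum_i2^ia_i$. Different candidates have scores at least two apart, and all valid committees have the same total. If we add one point to each member of some $X\in\CF$, the ranking is unchanged and $X$ is the unique optimum. So the family of the output gate is the whole of $\CF$.

For a gate $v$, let $\CG_v$ consist of the sets $Z$ such that, for every $S\in\CF_v$, the sets $S$ and $Z$ are disjoint and $S\cup Z\in\CF$. Given $X\in\CF$, trace back from the output a way in which it is formed, following the larger part at each union gate. Stop at the first node $v$ where the current set $S$ has $|S|\leq2k/3$. Then $|S|\geq k/3$, so $v$ is a gate. Moreover $X\setminus S\in\CG_v$, since any member of $\CF_v$ can take the place of $S$ along the path we followed.

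Consider a gate $v$ that is reached in this way. All members of $\CF_v$ have the same count vector, and so do all members of $\CG_v$. The sets $U_1=\bigcup\CF_v$ and $U_2=\bigcup\CG_v$ are disjoint, and each has at least $k/3\geq m/9$ elements. Applying Lemma~\ref{lem:spread} to both,
$$|\CF_v|\,|\CG_v|\leq2^{|U_1|+|U_2|-p^2+O(p\log p)}\leq2^{m-p^2+O(p\log p)}.$$
This bounds the number of committees $X$ that lead to $v$. Dividing $|\CF|$ by it gives the theorem.
\end{proof}

\section{Conclusion}

Scores are not needed to elect a committee under interval and dominance constraints on a few labels. Responsiveness alone gives a fixed-parameter algorithm whose dependence on the labels is $2^{O(p^2)}$, and no dynamic program in our sense has a subquadratic exponent. For fixed $p$, logarithmically many comparisons are enough. What is lost with the scores is the possibility of getting by with polynomially many comparisons as the number of labels grows.

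Several questions remain. For arbitrary algorithms the exponent lies between $p\log p$ and $p^2$, and a subquadratic exponent in the running time would also answer the question of \citet{Rohwedder2025} on binary programs. The orders in Theorem~\ref{thm:oracle} have ties, and we do not know whether the same bound holds for linear orders. Finally, the constant in Theorem~\ref{thm:log} comes from a Ramsey argument and is far too large for any real jury. It would be good to know whether the two algorithms can be combined, so that $2^{O(p^2)}\log k$ comparisons suffice for every responsive order.

\end{document}
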